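\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\logic}{\mathcal{ALCHOIQ}}
\newcommand{\On}{\mathcal{O}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\SC}[1]{\mathcal{S}_{#1}}
\newcommand{\core}{\mathsf{core}}
\newcommand{\Su}{\mathsf{Su}}
\newcommand{\PR}{\mathsf{Pr}}
\newcommand{\sbin}{\mathrel{\hat\in}}
\newcommand{\mx}[1]{\underline{#1}}
\newcommand{\rl}[1]{\textsf{#1}}

\title{A Short Completeness Proof for an Amended\\ Consequence-based Calculus for $\logic$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short completeness proof for an amended form of the consequence-based calculus that Tena Cucala, Cuenca Grau and Horrocks proposed in 2018 for the description logic $\logic$. Amendment is unavoidable, because the printed calculus misses a subsumption of an $\mathcal{ELHO}$ ontology. We add one rule, whose conclusions the original proof takes for granted, and we correct several side conditions and ordering requirements. Completeness then holds for all normalised $\logic$ ontologies and all saturated context structures. The proof treats atoms as propositional variables and uses no rewrite systems. We also prove soundness, and show that a variant with a depth bound on new nominals is complete and runs in triple exponential time when there are at most exponentially many contexts.
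\end{abstract}

\section{Introduction}

Description logics (DLs) \citep{handbook} are the formal basis of the standard ontology languages, and their central reasoning problem is concept subsumption. The problem is particularly difficult when disjunction, inverse roles, number restrictions and nominals occur together, as they do in $\logic$. Tableau \citep{HS05}, resolution \citep{KM06} and hypertableau \citep{MSH09} procedures all handle this combination by inventing new nominals.

\emph{Consequence-based} (CB) calculi derive the subsumptions of an ontology directly. They began with $\mathcal{EL}$ \citep{BBL05} and Horn-$\mathcal{SHIQ}$ \citep{Kaz09}. \citet{SMH14} organised the derived clauses into \emph{contexts}, and \citet{Bate16,Bate18} added number restrictions by means of paramodulation. \citet{TGH18}, henceforth TGH, extended the approach to $\logic$ and later published a journal version \citep{TGH21}.

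The main theorem of TGH is completeness (their Theorem~2). Its proof takes seventeen lemmas. It builds a Church--Rosser rewrite system around each element of a countermodel, and then shows that the union of these systems is again Church--Rosser and agrees with its parts. The calculus has recently been examined again. \citet{Mash26} encode its definitions in Lean. \citet{Hoe26} reports that an implementation needed further hypotheses and a different literal order, and leaves open whether the published formulation is at fault.

In this paper, we prove completeness with four lemmas. The statement must first be repaired: Example~\ref{ex} shows that the 2018 rules are incomplete for $\mathcal{ELHO}$, whatever orders are used. Section~\ref{sec:calc} lists our amendments. We treat a class of clauses that contains normalised $\logic$, and Appendix~\ref{app:need} shows that undoing any one amendment loses completeness for that class. Like the original, our theorem covers every saturated context structure, with a separate partial order in each context, redundancy elimination, blocking and disjunctive queries.

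The simplification comes from not building a congruence. Around each element we assign values to terms and, independently, truth values to atoms. Thus $B(s)$ may be true and $B(t)$ false although $s$ and $t$ have the same value. One lemma then extends any consistent assignment on the smallest terms to all terms. Each element starts from the assignment that its predecessor dictates, so neighbours agree by construction. The few instances of congruence that we need follow afterwards from saturation.

Several ingredients are inherited. Lemma~\ref{lem:ext} adapts the least-counterexample argument of \citet{BG94}. The use of one fragment per element is due to \citet{Bate16}. Reading the named part of the model off the query context, and using \rl{Nom} to exclude anonymous neighbours, are due to TGH. As we recall it, their journal version admits equalities in clause bodies and bounds the depth of new nominals, and we claim neither device as new. We have not compared our rules with that version, and our counterexamples concern only the 2018 text.

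\section{Preliminaries}

\noindent\textbf{Clauses.}
The signature has concepts $B$, roles $S$, unary function symbols $f$ and individuals $o$. First-order terms are called \emph{a-terms}, and an \emph{atom} has the form $B(t)$ or $S(t,t')$. As in TGH, both a-terms and atoms count as \emph{terms}. A \emph{literal} is an atom, or an unordered equality $s\approx t$ or inequality $s\not\approx t$ between a-terms; $\bowtie$ stands for either sign. The \emph{terms of} a literal are the atom itself in the first case, and $s$ and $t$ otherwise. A clause $\Gamma\to\Delta$ has a finite set $\Gamma$ of atoms and equalities as its body and a finite set $\Delta$ of literals as its head. A head is \emph{over} a set $T$ if the terms of its literals lie in $T$. Entailment is first-order entailment with equality.

\smallskip\noindent\textbf{Orders.}
A strict order $\succ$ on terms is extended to literals by comparing the multisets $\{A\}$, $\{s,t\}$ and $\{s,s,t,t\}$ for $A$, $s\approx t$ and $s\not\approx t$. A second multiset extension compares heads. Both extensions preserve well-foundedness. A set $P$ is \emph{downward closed} if $s\in P$ and $s\succ t$ imply $t\in P$.

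\smallskip\noindent\textbf{Description Logics.}
In this paper an \emph{ontology} is a finite set of clauses of three kinds.
\begin{itemize}[nosep]
\item \emph{Existential clauses} come in groups that express $B_1\sqsubseteq{\geq}n\,S.B_2$. A group consists of $B_1(x)\to B_2(f_i(x))$, $B_1(x)\to S(x,f_i(x))$ and $B_1(x)\to f_i(x)\not\approx f_j(x)$ for $1\le i\le n$ and $i<j\le n$.
\item \emph{Counting clauses} have the form $\bigwedge_{j=1}^m B_j(x)\wedge\bigwedge_{i=1}^{n+1}S(x,z_i)\to\bigvee_{i<i'}z_i\approx z_{i'}$ with $m\ge0$ and $n\ge1$.
\item \emph{Local clauses} have a body made of atoms $B(x)$ and at most one atom $S(x,z)$ or $S(z,x)$. Their head literals have the form $B(t)$, $S(x,t)$, $S(t,x)$ or $t\bowtie t'$ with $t\ne t'$. Here $t$ and $t'$ range over $x$, the individuals, and $z$ if it occurs in the body.
\end{itemize}
Every $\logic$ ontology in the sense of TGH (their Table~1) has this form. Their axioms DL2 are existential groups, and the second clause of DL4 is a counting clause for $n\ge1$. All their other clauses are local. These include $S(z,x)\wedge B_1(x)\to B_2(z)$ for $\exists S.B_1\sqsubseteq B_2$, and $B(x)\to x\approx o$ for $B\sqsubseteq\{o\}$. TGH state their theorem for a still wider class of DL-clauses, for which it fails even after our amendments (Appendix~\ref{app:need}).

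\section{An Amended CB Algorithm for $\logic$}

We first state the calculus and say where it departs from TGH. We then give the results, whose proofs are in the appendices.

\subsection{Definition of the Calculus}\label{sec:calc}

Fix an ontology $\On$. All concepts, roles and function symbols below are those of $\On$. Let $K$ be the largest $n$ in a counting clause, or $0$ if there is none. The set $\Sigma_o$ contains the individuals of $\On$, which have \emph{depth} $0$. With each $o$ it also contains \emph{additional nominals} $o\cdot S^i$ for $i\ge1$, whose depth is one greater.

\begin{definition}
The \emph{context a-terms} are $x$, $y$, $f(x)$ and $o\in\Sigma_o$. The \emph{context atoms} are $B(t)$, $S(x,t)$ and $S(t,x)$, for a context a-term $t$, and $S(o,o')$. \emph{Context literals} are the literals over these terms. \emph{Root} terms and literals arise from context terms and literals by replacing $x$ with an individual.

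A term or literal is \emph{named} if it has no variables and no function symbols, and $\Omega$ is the set of named terms. A \emph{fact} is a named atom or an equality between two distinct individuals. A \emph{(root) context clause} has (root) context atoms and facts in its body and (root) context literals in its head. A \emph{query clause} contains only atoms $B(x)$.
\end{definition}

\begin{definition}
The set $\Su$ consists of the body atoms of $\On$, with $z$ or $z_i$ replaced by $y$. The other sets of \emph{triggers} are as follows, for all $B$, $S$ and $o$:
\begin{align*}
\PR&=\{A\{x\mapsto y,\,y\mapsto x\}\mid A\in\Su\}\cup\{B(y),\ x\approx y,\ x\approx o,\ y\approx o,\ y\not\approx o\},\\
\Su^r&=\{B(o),\ S(o,y),\ S(y,o)\},\qquad \PR^r=\Su^r\cup\{B(y),\ y\approx o\}.
\end{align*}
The \emph{interface terms} are $x$, $y$, the named terms and the atoms in $\PR$.
\end{definition}

\begin{definition}\label{def:order}
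Fix a well-order $\gtrdot$ on $\Sigma_o$. A \emph{(root) context order} is a well-founded strict order $\succ$ on (root) context terms that agrees with $\gtrdot$ on individuals and has the following property. In a context order, the interface terms are downward closed, and $x\succ s$ only if $s=y$. In a root context order, no named term is above a term with a function symbol.
\end{definition}

\begin{definition}
A clause $\Gamma\to\Delta$ is a \emph{tautology} if $\Delta$ contains some $t\approx t$, or both $s\approx t$ and $s\not\approx t$. It is \emph{subsumed} by $\Gamma'\to\Delta'$ if $\Gamma'\subseteq\Gamma$ and $\Delta'\subseteq\Delta$. We write $\Gamma\to\Delta\sbin U$ if the clause is a tautology or is subsumed by a member of $U$.
\end{definition}

\begin{definition}
A \emph{context structure} $\D$ has a finite set $\mathcal V$ of \emph{contexts}, including the \emph{root} $v_r$. Each $v\ne v_r$ has a set $\SC v$ of context clauses, a context order $\succ_v$, and a set $\core_v$ of atoms of the form $B(x)$, $S(x,y)$ or $S(y,x)$. The root has root context clauses, a root context order and an empty core. An \emph{edge} has the form $\langle u,v_r,o\rangle$, or $\langle u,v,f(t)\rangle$ with $v\neq v_r$. In the latter, $t=x$ if $u\ne v_r$, and $t\in\Sigma_o$ otherwise. We put $\sigma_{f(t)}=\{x\mapsto f(t),\,y\mapsto t\}$.
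\end{definition}

\begin{definition}\label{def:sound}
A model of $\On$ that interprets all of $\Sigma_o$ is \emph{enumerating} if, whenever an individual $o$ has at most $K$ $S$-successors, each of them is denoted by one of $o\cdot S^1,\dots,o\cdot S^K$. A context structure is \emph{sound} if every enumerating model satisfies $\core_v\wedge\Gamma\to\Delta$ for each $\Gamma\to\Delta\in\SC v$, and $\core_u\to A\sigma_{f(t)}$ for each edge $\langle u,v,f(t)\rangle$ and $A\in\core_v$.
\end{definition}

\begin{definition}
An \emph{expansion strategy} takes $f$, a set $K_1\subseteq\Su$ and $\D$. In polynomial time it returns a non-root context whose core is contained in $K_1$. This is either a context of $\D$ or a new one with no clauses.
\end{definition}

The rules are given in Tables~\ref{tab:old} and~\ref{tab:new}. They use three abbreviations.
\begin{itemize}[nosep]
\item Underlining, as in $\Gamma\to\Delta\vee\mx L\in\SC v$, means that no $L'\in\Delta$ has $L'\succeq_v L$.
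\item Such a premise is \emph{blocked} if $\SC v$ contains a clause $\Gamma'\to\Delta'\vee\bigvee_i x\approx o_i$ with $\Gamma'\subseteq\Gamma$ and $\Delta'\subseteq\Delta$.
\item An \emph{offer} of a fact $F$ in $v$ has one of two forms. The first is a clause $\Gamma\to\Delta\vee\mx F\in\SC v$. The second is $\Gamma_1\wedge\Gamma_2\to\Delta_1\vee\Delta_2\vee F$, where $\Gamma_1\to\Delta_1\vee\mx L$ and $\Gamma_2\to\Delta_2\vee\mx{x\approx o}$ are in $\SC v$ and $F=L\{x\mapsto o\}$.
\end{itemize}
A clause $C$ is added to $\SC v$ only if it has the form allowed in $v$ and $C\sbin\SC v$ does not already hold. A structure is \emph{saturated} if no rule adds a clause or an edge.

\begin{table}[t]
\centering\small\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|p{0.84\textwidth}}
\hline\hline
\rl{Core}& If $A\in\core_v$, add $\top\to A$ to $\SC v$.\\\hline
\rl{Hyper}& If $\bigwedge_i A_i\to\Delta\in\On$, $\sigma(x)=x$ (or $\sigma(x)\in\Sigma_o$ when $v=v_r$), and $\Gamma_i\to\Delta_i\vee\mx{A_i\sigma}\in\SC v$ for all $i$, add $\bigwedge_i\Gamma_i\to\bigvee_i\Delta_i\vee\Delta\sigma$ to $\SC v$.\\\hline
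\rl{Eq}& If $\Gamma_1\to\Delta_1\vee\mx{s\approx t}$ and $\Gamma_2\to\Delta_2\vee\mx L$ are in $\SC v$, $t\not\succeq_v s$, and $s$ is not a variable, add $\Gamma_1\wedge\Gamma_2\to\Delta_1\vee\Delta_2\vee L'$ to $\SC v$. Here either $L$ is $s\bowtie r$ with $r\not\succ_v s$, and $L'$ is $t\bowtie r$; or $L$ is an atom, function-free if $s\in\Sigma_o$, and $L'$ is $L$ with one argument $s$ replaced by $t$.\\\hline
\rl{Ineq}& If $\Gamma\to\Delta\vee t\not\approx t\in\SC v$, add $\Gamma\to\Delta$ to $\SC v$.\\\hline
\rl{Fact}& If $\Gamma\to\Delta\vee s\approx t'\vee\mx{s\approx t}\in\SC v$ and $t\not\succ_v s$, add $\Gamma\to\Delta\vee t'\not\approx t\vee s\approx t$ to $\SC v$.\\\hline
\rl{Elim}& If $C\in\SC v$ and $C\sbin\SC v\setminus\{C\}$, remove $C$ from $\SC v$.\\\hline
\rl{Pred}& Let $\langle u,v,f(t)\rangle$ be an edge and $\sigma=\sigma_{f(t)}$. Let $\bigwedge_iA_i\wedge\Gamma\to\Delta\in\SC v$, where $\Gamma$ is the set of facts in the body and each literal of $\Delta$ is named or in $\PR$. If $\Gamma_i\to\Delta_i\vee\mx{A_i\sigma}\in\SC u$ for all $i$, add $\bigwedge_i\Gamma_i\wedge\Gamma\to\bigvee_i\Delta_i\vee\Delta\sigma$ to $\SC u$.\\\hline
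\rl{Succ}& Let $\Gamma\to\Delta\vee\mx A\in\SC u$, where the atom $A$ contains $f(t)$, and let $\sigma=\sigma_{f(t)}$. Let $K_1$ contain the $A'\in\Su$ with $\top\to A'\sigma\in\SC u$, and $K_2$ those with some $\Gamma'\to\Delta'\vee\mx{A'\sigma}\in\SC u$. Unless some edge $\langle u,v,f(t)\rangle$ has $A'\to A'\sbin\SC v$ for all $A'\in K_2\setminus\core_v$, obtain $v$ from the strategy and add that edge and those clauses.\\
\hline\hline
\end{tabular}
\caption{Rules that go back to the calculus for $\mathcal{ALCHIQ}$.}\label{tab:old}
\end{table}

\begin{table}[t]
\centering\small\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|p{0.82\textwidth}}
\hline\hline
\rl{Join}& If $F\wedge\Gamma\to\Delta\in\SC v$ and $\Gamma'\to\Delta'\vee F$ is an offer of $F$ in $v$, add $\Gamma\wedge\Gamma'\to\Delta\vee\Delta'$ to $\SC v$.\\\hline
\rl{Seed}& If there is an offer of $F$ in a non-root context, add $F\to F$ to $\SC{v_r}$.\\\hline
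$r$-\rl{Succ}& If $u\neq v_r$, $A\in\Su^r$ contains $o$, and $\Gamma\to\Delta\vee\mx{A\{y\mapsto x\}}\in\SC u$ is not blocked, add the edge $\langle u,v_r,o\rangle$, and add $A\to A$ to $\SC{v_r}$.\\\hline
$r$-\rl{Pred}& Let $u\ne v_r$ and $\sigma=\{y\mapsto x\}$. Let $\bigwedge_{i=1}^nA_i\wedge\Gamma\to\Delta\in\SC{v_r}$, where $n\ge0$, $A_i\in\Su^r$ contains $o_i$, $\Gamma$ consists of facts, and each literal of $\Delta$ is named or in $\PR^r$. If for each $i$ there are an edge $\langle u,v_r,o_i\rangle$ and an unblocked $\Gamma_i\to\Delta_i\vee\mx{A_i\sigma}\in\SC u$, add $\bigwedge_i\Gamma_i\wedge\Gamma\to\bigvee_i\Delta_i\vee\Delta\sigma$ to $\SC u$.\\\hline
\rl{Nom}& Let $\On$ have a counting clause with concepts $B_1,\dots,B_m$ and role $S$. If $\Gamma_0\to\Delta_0\vee\mx{S(o,y)}$ and all $\Gamma_j\to\Delta_j\vee\mx{B_j(o)}$ are in $\SC{v_r}$, add $\bigwedge_{j=0}^m\Gamma_j\to\bigvee_{j=0}^m\Delta_j\vee\bigvee_{i=1}^Ky\approx o\cdot S^i$ to $\SC{v_r}$.\\
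\hline\hline
\end{tabular}
\caption{Rules for nominals.}\label{tab:new}
\end{table}

We have corrected evident misprints in $\Su$, \rl{Eq}, \rl{Pred} and \rl{Succ}. We also record the individual on edges leaving the root, and keep only the instances of \rl{Nom} that send every $z_i$ to $y$. These two changes only remove inferences, so they strengthen the completeness theorem. The substantive amendments are the following.
\begin{enumerate}[label=A\arabic*.]
\item The rule \rl{Seed} is new, and equalities between individuals count as facts. The proof of TGH (their Appendix~C.4) assumes that the root contains $A\to A$ for every ground atom $A$, but their rules do not ensure this.
\item Named terms are low in every context, and $x$ is not above any individual. Condition C2 below covers all $y$-free terms, much as in \citet{Bate16}, where TGH constrain only atoms $B(x)$. The proof of TGH asks for similar properties in its condition O2. Their monotonicity and subterm conditions are no longer required.
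\item The second form of an offer may have a nonempty body. TGH require an empty body, and their proof treats only the case $\core_q=\Gamma_Q$.
\item The set $\PR$ contains $y\not\approx o$, and equalities that contain $y$ do not cause blocking. The main reason is that $y\approx o$ is true at a successor of $o$.
\end{enumerate}
If $\On$ has no individuals, the change to C2 is the only amendment needed.

\subsection{The Reasoning Algorithm and its Properties}

\begin{theorem}[Soundness]\label{thm:sound}
For every expansion strategy, each rule of Tables~\ref{tab:old} and~\ref{tab:new} preserves soundness in the sense of Definition~\ref{def:sound}.
\end{theorem}

\begin{theorem}[Completeness]\label{thm:compl}
Let $\On$ be an ontology as in Section~2, for instance any normalised $\logic$ ontology. Let $\D$ be a context structure saturated under Tables~\ref{tab:old} and~\ref{tab:new}. Then $\Gamma_Q\to\Delta_Q\sbin\SC q$ for every query clause $\Gamma_Q\to\Delta_Q$ and non-root context $q$ such that:
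\begin{enumerate}[label=\textup{C\arabic*.},nosep]
\item $\On\models\Gamma_Q\to\Delta_Q$;
\item if $A\in\Delta_Q$ and $A\succ_q s$, then $s\in\Delta_Q\cup\{x\}$ or $s$ contains $y$;
\item $\Gamma_Q\to A\sbin\SC q$ for all $A\in\Gamma_Q$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:compl} does not assume that $\D$ is sound or that its clause sets are finite. In particular, it does not matter that Definition~\ref{def:sound} differs from the notion of soundness in TGH.

To test a query, start with the root and a context $q$ whose core is $\Gamma_Q$ and whose order satisfies C2. Saturate, and check whether $\Gamma_Q\to\Delta_Q\sbin\SC q$. By the two theorems, every terminating run gives the right answer.

To guarantee termination we replace blocking by a depth bound. Let $p$ be the number of atoms in $\PR$, and let $Z=|\mathcal V|\cdot2^{|\Su|+p}$. In the \emph{bounded variant}, no premise counts as blocked, \rl{Nom} applies only to individuals of depth at most $Z$, and $\gtrdot$ puts deeper individuals above shallower ones. For the time bounds we assume that the orders are computable in polynomial time.

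\begin{proposition}\label{prop}
Theorems~\ref{thm:sound} and~\ref{thm:compl} hold for the bounded variant. It terminates if the strategy introduces finitely many contexts. With at most exponentially many contexts it runs in triple exponential time in the size of $\On$, and in exponential time if $\On$ has no counting clauses or no individuals.
\end{proposition}

The last case covers $\mathcal{ALCHOI}$ and $\mathcal{ALCHIQ}$. We end the section with the example that forces a change to the rules.

\begin{example}\label{ex}
Let $\On$ consist of the clauses for the $\mathcal{ELHO}$ axioms
\[
A\sqsubseteq\{o\},\quad A\sqsubseteq\exists R.B,\quad B\sqsubseteq\exists S.C,\quad C\sqsubseteq\{o\},\quad \exists S.A\sqsubseteq D,\quad\exists R.D\sqsubseteq E,
\]
with function symbols $f$ and $g$ for the second and third axioms. If $A(a)$ holds, then $g(f(a))=o=a$, so $D(f(a))$ and $E(a)$ hold. Hence $\On\models A(x)\to E(x)$. Consider three contexts whose clauses all have empty bodies.
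\begin{center}\small
\begin{tabular}{lll}
context&core&heads\\\hline
$q$&$A(x)$&$A(x)$, $x\approx o$, $R(x,f(x))$, $B(f(x))$, $C(o)$, $C(x)$\\
$v_B$&$B(x),R(y,x)$&$B(x)$, $R(y,x)$, $S(x,g(x))$, $C(g(x))$, $g(x)\approx o$, $S(x,o)$, $C(o)$\\
$v_C$&$C(x),S(y,x)$&$C(x)$, $S(y,x)$, $x\approx o$, $C(o)$
\end{tabular}
\end{center}
The root contains $S(y,o)\to S(y,o)$ and $C(o)\to C(o)$. There is an $f$-edge from $q$ to $v_B$, a $g$-edge from $v_B$ to $v_C$, and an $o$-edge from each of the three contexts to the root.

Each clause follows from $\On$ and the core of its context. No rule of TGH adds anything, even if all ordering restrictions are ignored. In particular, \rl{Eq} does not rewrite variables, so $A(o)$ never appears and the fifth axiom is never used. The query is therefore missed.

With \rl{Seed}, the root receives $A(o)\to A(o)$ and derives $S(y,o)\wedge A(o)\to D(y)$. Then $v_B$ derives $A(o)\to D(x)$ and $A(o)\to E(y)$. Finally, \rl{Pred} and \rl{Join} give $\top\to E(x)$ in $q$.
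\end{example}

\section{Conclusion and Future Work}

The completeness theorem of TGH fails for the rules as printed. After amendments A1--A4 it follows from one extension lemma, applied once for the query and once at each element of the countermodel. We have not shown that blocking alone ensures termination. Nor have we re-established, for the amended rules, the running times that TGH state for $\mathcal{ALCHOQ}$, Horn ontologies and $\mathcal{ELHO}$. These require a separate analysis, since \rl{Seed} puts more facts into clause bodies.

\appendix

\section{Context orders}\label{app:order}

Definition~3 of TGH cannot be used literally. Its conditions 2 and 4 force $B(o)\succ B(o')$ whenever $o\gtrdot o'$, and its condition 6 forbids this in the root context.

Orders satisfying our Definition~\ref{def:order} exist. For example, compare individuals by $\gtrdot$, well-order the terms that have a function symbol, and put these above all other terms. This order also satisfies C2. For a finite structure, well-foundedness is no restriction, because saturation depends only on how the terms that occur are compared.

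We use one general observation. Given a finite chain of downward closed sets, a well-founded order extends to a well-order in which each of these sets is an initial segment. To obtain it, extend the order to a well-order on each layer and concatenate the layers.

\section{Proof of soundness}

Fix an enumerating model. The clauses added by \rl{Core}, \rl{Succ}, \rl{Seed} and $r$-\rl{Succ} hold trivially, given the core. An edge added by \rl{Succ} is sound because $\core_v\subseteq K_1$. For fixed values of $x$ and $y$, the conclusions of \rl{Hyper}, \rl{Eq}, \rl{Ineq}, \rl{Fact} and \rl{Join} follow from their premises and $\On$. The rule \rl{Elim} adds nothing.

The rules \rl{Pred} and $r$-\rl{Pred} resolve clauses of $u$ with the $\sigma$-instance of a clause of another context. The core of that context is discharged by the edge for \rl{Pred}, and is empty for $r$-\rl{Pred}.

For \rl{Nom}, suppose that all $\Gamma_j$ hold and all $\Delta_j$ fail. Then $S(o,y)$ and all $B_j(o)$ hold. So $o$ has at most $K$ $S$-successors, and $y$ equals one of $o\cdot S^1,\dots,o\cdot S^K$. This proves Theorem~\ref{thm:sound}. \qed

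Every model of $\On$ expands to an enumerating one, by induction on depth. Hence a query clause found in a sound structure with $\core_q=\Gamma_Q$ is entailed by $\On$.

\section{Proof of completeness}\label{app:compl}

Fix a saturated $\D$, a context $q$ and a query clause that satisfy C2 and C3. Suppose that $\Gamma_Q\to\Delta_Q\sbin\SC q$ fails. We construct a model of $\On$ that refutes the query.

\subsection{Valuations}

A \emph{valuation} on a set of terms gives each a-term an arbitrary object as its \emph{value}, and gives each atom a truth value. Equalities and inequalities are evaluated by comparing values. The truth value of an atom need not be related to the values of its arguments.

Let $T_{xy}$ be the set of all context terms, $T_x$ the set of those without $y$, and $T_o=T_x\{x\mapsto o\}$. A \emph{view} $(v,\Theta,T)$ consists of a context $v$, a set $\Theta$ of atoms and facts, and a set $T$ of terms. Here $T$ is some $T_o$ if $v=v_r$, and is $T_x$ or $T_{xy}$ otherwise. Relative to a view and a valuation on $T$:
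\begin{itemize}[nosep]
\item a clause is \emph{active} if its body is contained in $\Theta$ and its head is over $T$;
\item a literal $L$ is \emph{supported} if some active $\Gamma\to\Delta\vee\mx L\in\SC v$ has $\Delta$ false;
\item the valuation is a \emph{fragment} if every active clause in $\SC v$ has a true head.
\end{itemize}
A clause with a false head is not a tautology. So if it is active and $\sbin\SC v$, then it is subsumed by an active clause of $\SC v$ with a false head. In a fragment, therefore, supported literals are true, and the following hold.
\begin{enumerate}[label=(F\arabic*),nosep]
\item Every active clause $C\sbin\SC v$ has a true head. In particular, if \rl{Hyper} or \rl{Eq} is applied to supported literals, then its $\Delta\sigma$ or $L'$ is true.
\item If $L$ is an atom or a fact and $\Gamma\to L\sbin\SC v$ is active, then $L$ is supported.
\end{enumerate}

\subsection{Construction of a model fragment}

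A valuation on $P\subseteq T$ is \emph{consistent} if no active clause of $\SC v$ has a head that is over $P$, is false, and has no literal $t\not\approx t$.

\begin{lemma}\label{lem:ext}
Let $(v,\Theta,T)$ be a view, and let $>$ be a well-order on $T$ that extends $\succ_v$. Let $P$ be an initial segment that contains the variables in $T$. Every consistent valuation on $P$ extends to a fragment in which
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item every true atom outside $P$ is supported, and
\item for every a-term $s\notin P$, either $s\approx t$ is supported for some $t<s$, or $s$ is \emph{fresh}, meaning that it receives a value not used before.
\end{enumerate}
\end{lemma}

\begin{proof}
Treat the terms $s\notin P$ in increasing order.
\begin{itemize}[nosep]
\item If $s$ is an atom, make it true exactly when some active clause of $\SC v$ has a head $\Delta\vee s$ in which all literals of $\Delta$ are below $s$ and false.
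\item If $s$ is an a-term, call an a-term $t<s$ a \emph{candidate} when some active clause of $\SC v$ has a head $\Delta\vee s\approx t$ in which all literals of $\Delta$ are below $s\approx t$ and would be false if $s$ had the value of $t$. Give $s$ the value of its least candidate. If it has none, make it fresh.
\end{itemize}
Both steps refer only to $s$ and to smaller terms. Properties (a) and (b) are immediate.

Suppose that some active clause of $\SC v$ has a false head, and take one whose head is least. By saturation, no inference yields an active clause with a smaller false head. By \rl{Ineq}, the head has no literal $t\not\approx t$. By consistency, it is not over $P$. Write it as $\Delta\vee L$ with $L$ greatest, so that the greatest term $s$ of $L$ is outside $P$. If $L$ were an atom, we would have made it true. So $L$ is $s\bowtie t$ with $t<s$.

Assume first that $L$ is $s\approx t$ and $t$ is not a candidate. Then giving $s$ the value of $t$ would make $\Delta$ true. The only literals below $L$ that have $s$ as a term are equalities $s\approx t'$ with $t'<t$. So $\Delta$ contains one in which $t'$ and $t$ have the same value. The rule \rl{Fact} replaces it by the smaller false literal $t'\not\approx t$, a contradiction.

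Otherwise, $t$ is a candidate or $L$ is a false inequality. Either way $s$ is not fresh. Let $r$ be its least candidate, witnessed by a head $\Delta'\vee s\approx r$. Then $s\approx r$ is below $L$. This is clear if $L$ is an inequality. If $L$ is an equality, then $r\le t$, and $r\ne t$ because $L$ is false. Now \rl{Eq} yields the false head $\Delta\vee\Delta'\vee r\bowtie t$, all of whose literals are below $L$. This is again a contradiction.
\end{proof}

\subsection{The named part of the model}

Consider the view $(q,\Gamma_Q,T_x)$. By C2 and Definition~\ref{def:order}, the sets $P_0=\{x\}\cup\Delta_Q$ and $P_1=P_0\cup\Omega$ are downward closed in $T_x$. Extend $\succ_q$ to a well-order in which both are initial segments. Give $x$ a value $c$, and make the atoms of $\Delta_Q$ false. This valuation on $P_0$ is consistent, because a clause violating consistency would subsume the query. Let $M$ be the fragment given by Lemma~\ref{lem:ext}. All its true atoms are supported.

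Let $G$ be the set of facts $F$ such that, in $M$, either $F$ is supported, or $F=L\{x\mapsto o\}$ with $L$ and $x\approx o$ both supported. Thus each $F\in G$ has an active offer $\Gamma'\to\Delta'\vee F$ in $q$ with $\Delta'$ false. The \emph{representative} of an individual is the $\gtrdot$-least individual with the same value in $M$. If some individual has value $c$, we write $o_c$ for its representative.

\begin{lemma}\label{lem:named}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $M$ is also a fragment for the view $(q,\Gamma_Q\cup G,T_x)$.
\item Each $F\in G$ is true in $M$, and $F\to F\sbin\SC v$ for every context $v$.
\item If $o$ is not a representative, then $G$ contains some $o\approx o'$ with $o\gtrdot o'$.
\item If a named atom is true in $M$, then replacing its arguments by their representatives gives a member of $G$.
\item If $o_c$ exists, then $B(x)$ and $B(o_c)$ have the same truth value in $M$, for every $B$.
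\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise, among the clauses of $\SC q$ that are active in the new view and have a false head, take one with the fewest facts in its body. Its body contains some $F\in G$. Applying \rl{Join} with the offer of $F$, and passing to a subsuming clause, gives such a clause with fewer facts.

(b) The rule \rl{Seed} gives $F\to F\sbin\SC{v_r}$. The rule $r$-\rl{Pred} with $n=0$ copies the subsuming clause to all other contexts. Hence $F$ is true by (a) and (F1).

For the remaining parts we return to the view $(q,\Gamma_Q,T_x)$. The only a-terms below an individual are $x$ and smaller individuals. So each individual $o$ is either fresh, and hence a representative, or has a supported equality $o\approx t$ with $t=x$ or $o\gtrdot t$. If $o_c$ exists, it is not fresh and no smaller individual has its value. Hence $x\approx o_c$ is supported.

(c) Take the supported equality $o\approx t$. If $t$ is an individual, this equality is in $G$. If $t=x$, then $(o\approx x)\{x\mapsto o_c\}$ is in $G$.

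(d) Use \rl{Eq} and (F1) repeatedly to replace individuals that are not fresh by smaller terms of the same value. Each atom obtained is true, and hence supported. The last one has only $x$ and representatives as arguments. Replacing $x$, if it occurs, by $o_c$ gives the required member of $G$.

(e) If $B(x)$ is true, then $B(o_c)\in G$, and (b) applies. If $B(o_c)$ is true, then \rl{Eq} with $o_c\approx x$ makes $B(x)$ true.
\end{proof}

\subsection{Combining the fragments}

The elements of the model are called \emph{nodes}. Each node $d$ has a view $(v_d,\Theta_d,T_d)$, a \emph{centre} $x_d\in T_d$ with value $d$, and a consistent initial valuation on a downward closed set $P_d\subseteq T_d$. Lemma~\ref{lem:ext} extends this valuation to a fragment $M_d$, with fresh values that are new to the whole construction. The words \emph{true}, \emph{supported} and \emph{fresh at $d$} refer to $M_d$. There are three kinds of nodes.

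\smallskip\noindent\textbf{Named nodes.}
For each representative $o$, the value $M(o)$ is a node with centre $o$ and view $(v_r,G,T_o)$. Its initial valuation is $M$ restricted to $\Omega$. This is consistent by Lemma~\ref{lem:named}(a), because $r$-\rl{Pred} with $n=0$ copies to $q$ every active clause whose head is over $\Omega$. All other nodes are called \emph{anonymous}.

\smallskip\noindent\textbf{The query node.}
If $c$ is not a named node, it is a node with centre $x$ and view $(q,\Gamma_Q\cup G,T_x)$. Its initial valuation is $M$ restricted to $P_1$, which is consistent by Lemma~\ref{lem:named}(a).

\smallskip\noindent\textbf{Children.}
Let $f(x_d)$ be fresh at a node $d$ and occur in an atom that is true at $d$. That atom is supported, so there is an edge $\langle v_d,v,f(x_d)\rangle$ as demanded by \rl{Succ}. Put $\sigma=\sigma_{f(x_d)}$. The value $e$ of $f(x_d)$ is a node, called a \emph{child} of $d$. It has centre $x$ and view $(v,\Theta_e,T_{xy})$, where
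\[\Theta_e=G\cup\{A\in\Su\mid A\sigma\text{ is true at }d\}.\]
Its initial valuation is $s\mapsto M_d(s\sigma)$ on the interface terms.

Suppose that a clause violates the consistency of this valuation. Since $f(x_d)$ is fresh, $x\not\approx y$ and all $x\not\approx o$ are true. So each head literal of the clause is named or in $\PR$. For each body atom $A\notin G$, the atom $A\sigma$ is true at $d$ and contains $f(x_d)$, so it is supported at $d$. Then \rl{Pred} yields a clause that is active at $d$ and has a false head, contrary to (F1).

\smallskip
Every $M_d$ agrees with $M$ on $\Omega$. Moreover,
\begin{equation}\tag{$\dagger$}
\text{all of $G$ is supported at every node, and all of $\Theta_e$ is supported at a child $e$.}
\end{equation}
This follows from (F2). For $G$, use Lemma~\ref{lem:named}(b). Any other $A\in\Theta_e$ lies in the set $K_2$ of \rl{Succ}, so $A\to A\sbin\SC v$ by the choice of the edge or by \rl{Core}.

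The \emph{image} of an atom that is true at $d$ is obtained by replacing its arguments by their values in $M_d$. The atom is \emph{normal} if each argument is a variable, a representative, or fresh at $d$.

\begin{lemma}\label{lem:normal}
Every atom true at a node $d$ has the same image as some normal atom true at $d$. In particular, the arguments of its image are nodes.
\end{lemma}

\begin{proof}
For a named atom, use Lemma~\ref{lem:named}(d) and (b). The other atoms in $P_d$ are normal. A true atom outside $P_d$ is supported. If it is not normal, then either it has an argument $f(x_d)$ that is not fresh, or it is function-free and contains an individual that is not a representative. A supported equality between that argument and a smaller term exists, by Lemma~\ref{lem:ext}(b) in the first case and by Lemma~\ref{lem:named}(c) and $(\dagger)$ in the second. By \rl{Eq} and (F1), replacing the argument gives a true atom with the same image. Repeating this terminates.

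The arguments of a true normal atom denote $d$, its parent, named nodes or children of $d$.
\end{proof}

Let $\I$ be the interpretation whose domain is the set of nodes and in which exactly the images hold. It interprets $o$ as $M(o)$. It interprets $f(d)$ as $M_d(f(x_d))$ if this is a node, and as $d$ otherwise.

\begin{lemma}\label{lem:reflect}
Let $A$ be a body atom $B(x)$, $S(x,z)$ or $S(z,x)$ of $\On$ that holds in $\I$ under $x\mapsto d$ and, for a role atom, $z\mapsto e$. Then one of the following holds:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $A\{x\mapsto x_d,\,z\mapsto t\}$ is supported at $d$, where for a role atom $t$ is an a-term with value $e$ in $M_d$;
\item $A$ is a role atom, $d$ is named, $e$ is anonymous, and $A\{x\mapsto x_d,\,z\mapsto x\}$ is supported at $e$.
\end{enumerate}
For $d=c$, this holds for every atom $A=B(x)$, whether or not it occurs in a body.
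\end{lemma}

\begin{proof}
By Lemma~\ref{lem:normal}, the given instance of $A$ is the image of a normal atom $A'$ that is true at some node $b$. Let $s$ be the argument of $A'$ in the position that $x$ has in $A$, so that $s$ has value $d$. Put $A^\circ=A\{z\mapsto y\}$, which is in $\Su$.

If $A'$ is named, then $s=x_d$ and $A'\in G$ by Lemma~\ref{lem:named}(d). So (i) holds by $(\dagger)$. Otherwise there are four cases.
\begin{enumerate}[nosep]
\item $s=x_b$, so $b=d$. If $A'\notin P_d$, then $A'$ is supported. If $A'\in P_d$, then $d$ is a child and $A'=A^\circ$ has its truth value from the parent. Hence $A'\in\Theta_d$, and $(\dagger)$ applies. Either way (i) holds.
\item $s=f(x_b)$. Then $d$ is a child of $b$ and $A'=A^\circ\sigma_{f(x_b)}$. So $A^\circ\in\Theta_d$, and (i) holds by $(\dagger)$.
\item $s=y$. Then $b$ is the child of $d$ for some $f$, and $A'\in\PR$. So $A'\sigma_{f(x_d)}$ is a normal atom that is true at $d$ and has the same image. It is named or falls under case~1.
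\item $s$ is an individual other than $x_b$. Then $s=x_d$, and $A'$ is a role atom whose other argument is $x$. So $b=e$ is anonymous and $A'\notin P_e$, which gives (ii).
\end{enumerate}
For a concept atom, only case~2 uses $A^\circ\in\Su$. That case cannot arise for $d=c$, since $c$ is not a child.
\end{proof}

\subsection{The completeness claim}

\noindent\textbf{$\I$ is a model of $\On$.}
Suppose that an assignment $\tau$ makes the body of a clause $\Gamma\to\Delta\in\On$ true in $\I$ and its head false. Let $d=\tau(x)$, and apply Lemma~\ref{lem:reflect} to each body atom.

Assume first that (i) holds for all of them. Each variable other than $x$ occurs in only one body atom, so the substitutions in (i) combine into a single $\sigma$ with $\sigma(x)=x_d$. By \rl{Hyper} and (F1), some literal of $\Delta\sigma$ is true at $d$. If the clause is existential, the same argument makes all atoms $B_2(f_i(x_d))$ of its group true at $d$. So the values of the $f_i(x_d)$ are nodes by Lemma~\ref{lem:normal}, and $\I$ interprets $f_i(d)$ as these values. In every case the true literal holds in $\I$ under $\tau$, a contradiction.

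Assume now that (ii) holds for a body atom $A_1$ and an anonymous node $e$. Put $o=x_d$. Let $\theta$ send $x$ to $o$ and all other variables to $y$, and put $A=A_1\theta\in\Su^r$. Some clause $C$ supports $A\{y\mapsto x\}$ at $e$. This clause is not blocked: every $x\approx o'$ is false at $e$, so a blocking clause would be active with a false head. Hence $r$-\rl{Succ} gives the edge $\langle v_e,v_r,o\rangle$ and $A\to A\sbin\SC{v_r}$.

Every other member of $\Gamma\theta$ is an atom $B(o)$. It is true at $d$ by (i), so it lies in $G$ and $B(o)\to B(o)\sbin\SC{v_r}$, by Lemma~\ref{lem:named}(d) and (b). Let
\[
H=\Delta\theta\ \text{ for a local clause},\qquad H=\textstyle\bigvee_{i=1}^K y\approx o\cdot S^i\ \text{ for a counting clause}.
\]
Then $\Gamma\theta\to H\sbin\SC{v_r}$. Indeed, consider the clauses of $\SC{v_r}$ that subsume $A\to A$ and the $B(o)\to B(o)$. If one has an empty head, it subsumes $\Gamma\theta\to H$. Otherwise, \rl{Hyper} or \rl{Nom} applies to them.

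The head $H$ is false in $\I$ under $y\mapsto e$. For a local clause this is our assumption, and for a counting clause it holds because $e$ is anonymous. So $\Gamma\theta\to H$ is not a tautology, and $H$ contains no $y\not\approx o'$. Each literal of $H$ is therefore named or in $\PR^r$. Apply $r$-\rl{Pred} to the clause that subsumes $\Gamma\theta\to H$, using $C$ if $A$ is in its body. The conclusion is active at $e$. By (F1), some literal of $H\{y\mapsto x\}$ is true at $e$, and hence holds in $\I$ under $x\mapsto e$. This is a contradiction.

\smallskip\noindent\textbf{$\I$ refutes the query at $c$.}
If $c$ is anonymous, the atoms of $\Gamma_Q$ are true at $c$ by C3 and (F1), and those of $\Delta_Q$ are false at $c$ by construction. The same statements hold in $M$. So if $c$ is named, Lemma~\ref{lem:named}(e) shows that they hold at $c$ with $o_c$ in place of $x$. In both cases $\I$ satisfies $\Gamma_Q$ at $c$, and by the last sentence of Lemma~\ref{lem:reflect} it satisfies no atom of $\Delta_Q$ at $c$.

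Thus C1 fails, and Theorem~\ref{thm:compl} is proved. \qed

\section{Complexity results}

We prove Proposition~\ref{prop}. The proof of soundness did not use blocking, so it applies unchanged.

\subsection{Completeness of the bounded variant}

Construct $M$, $G$ and the named nodes as before. A \emph{type} is a triple $(v,\Theta,U)$, where $v\ne v_r$, $\Theta\subseteq\Su$, and $U$ is a set of atoms of $\PR$. There are at most $Z$ types. An \emph{obstacle} for the type is a clause of $\SC v$ whose body is contained in $\Theta\cup G$ and whose head consists of
\begin{itemize}[nosep]
\item named literals that are false in $M$,
\item atoms of $\PR$ outside $U$, and
\item equalities $x\approx y$, $x\approx o$ and $y\approx o$.
\end{itemize}
Its \emph{depth} is the greatest depth of an individual in the equalities of the last item, or $0$ if there is none. The \emph{rank} of a type that has obstacles is their least depth. By counting, there is a $k$ with $0\le k\le Z$ such that no type has rank $k+1$.

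We now repeat Appendix~\ref{app:compl} with one change. At an anonymous node, a clause counts as active only if, in addition, each head literal is named, or has only individuals of depth at most $k$, or is $x\approx o$ with $o$ of depth $k+1$. Subsumption still preserves activity. The conclusions used at anonymous nodes remain active, for the following reasons.
\begin{itemize}
\item In Lemma~\ref{lem:ext}, \rl{Eq} and \rl{Fact} act on literals that contain some $f(x)$. The individuals in these have depth at most $k$.
\item In Lemma~\ref{lem:normal} and in \rl{Hyper}, the atoms used are not named, so their individuals have depth at most $k$. A new individual comes from $\On$ or from an equality $f(x)\approx o$, or is smaller than the one it replaces.
\item In the last use of $r$-\rl{Pred}, the individual $o$ occurs in a supported atom that contains $x$. Its depth is at most $k\le Z$. So \rl{Nom} applies to $o$, and the literals $x\approx o\cdot S^i$ are allowed.
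\end{itemize}

It remains to check consistency for a child $e$ of an anonymous node $d$. Consider the type formed by $v_e$, by $\Theta_e\cap\Su$, and by the atoms of $\PR$ that are initially true at $e$. All of $x\approx y$, $x\approx o$ and $y\approx o$ are initially false at $e$. So a clause violating consistency is an obstacle of depth at most $k+1$ for this type. By the choice of $k$, the type also has an obstacle of depth at most $k$. Applying \rl{Pred} to that obstacle gives a clause that is active at $d$ and has a false head, a contradiction.

\subsection{Running time}

With finitely many contexts, only finitely many individuals occur, since they have depth at most $Z+1$ and indices at most $K$. So there are finitely many possible clauses and edges. No clause is added to a context twice, because \rl{Elim} preserves $\sbin$. Hence the algorithm terminates.

With exponentially many contexts, $Z$ is exponential in the size of $\On$. There are then doubly exponentially many literals and triply exponentially many clauses. An inference has at most doubly exponentially many premises, so all inferences can be enumerated in triple exponential time.

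If $\On$ has no counting clauses or no individuals, \rl{Nom} never applies. The numbers of literals and of premises are then polynomial, and the same count gives exponential time. \qed

\section{Necessity of the amendments}\label{app:need}

Example~\ref{ex} shows that \rl{Seed} cannot be dropped. Each item below undoes one other change and keeps the rest. In each, the query is entailed, but some saturated structure misses it. The strategy uses one context with core $K_1$ for each $K_1$, and $\core_q=\Gamma_Q$ unless we say otherwise. Items 1--8 are ontologies in the sense of Section~2, though they use local clauses beyond Table~1 of TGH.
\begin{enumerate}
\item \emph{Equalities are not facts (A1).} Take $A(x)\to o'\approx o$, $A(x)\to C(o)$, $A\sqsubseteq\exists R.B$, $B(x)\to S(x,o')$ and $S(z,x)\wedge C(x)\to\bot$, with $o'\gtrdot o$. The root learns of $S(y,o')$ and $C(o)$ only, and $A(x)\to\bot$ is missed.

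\item \emph{Named atoms may be high (A2).} Take $A\sqsubseteq\{o\}$, $A\sqsubseteq\exists R.B$, $B(x)\to C(o)\vee D(x)$ and $D(x)\to\bot$, with $C(o)\succ D(x)$ in all non-root contexts. The atom $D(x)$ is never resolved, and $A(x)\to C(x)$ is missed.

\item \emph{$x\succ o$ is allowed (A2).} Take $A\sqsubseteq\{o\}$ and $\top\to B(o)$, with $x\succ_q o$. The rule \rl{Eq} cannot use $x\approx o$, and $A(x)\to B(x)$ is missed.

\item \emph{C2 constrains only concept atoms (A2).} Take $A(x)\to B(x)\vee S(x,o)$ and $S(z,x)\to\bot$, with $B(x)\succ_qS(x,o)$. The rule $r$-\rl{Succ} never applies, and $A(x)\to B(x)$ is missed.

\item \emph{The second form of \rl{Join} needs empty bodies (A3).} Take $A\sqsubseteq\{o\}$, $A\sqsubseteq\exists R.B$, $B(x)\to S(x,o)$ and $S(z,x)\wedge A(x)\to\bot$. Give $q$ an empty core and the clause $A(x)\to A(x)$. Then $q$ obtains $A(o)\to\bot$ but cannot discharge $A(o)$, and $A(x)\to\bot$ is missed.

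\item \emph{$y\not\approx o$ is not in $\PR$ (A4).} Take $\top\to A(o)$, $A\sqsubseteq\exists R.B$ and $R(z,x)\to z\not\approx o$. The clause $\top\to y\not\approx o$ stays in the successor context, and $\top\to\bot$ is missed.

\item \emph{$y\approx o$ blocks (A4).} Take $\top\to A(o)$, $A\sqsubseteq\exists R.B$, $R(z,x)\to z\approx o$, $B(x)\to S(x,o')$ and $S(z,x)\to\bot$. In the successor context, $\top\to y\approx o$ blocks $\top\to S(x,o')$, and $\top\to\bot$ is missed.

\item \emph{$x\approx y$ blocks (A4).} Take $R(z,x)\to z\approx x$, $B(x)\to S(x,o)$ and $S(z,x)\to\bot$, with $\core_q=\{B(x),R(y,x)\}$. Then $\top\to x\approx y$ blocks $\top\to S(x,o)$, and $B(x)\to\bot$ is missed.

\item \emph{Arbitrary DL-clauses are allowed.} Take $A(x)\to S_1(o,x)$, $A\sqsubseteq\exists R.B$, $B(x)\to S_2(o,x)$ and $C_1(x)\wedge C_2(x)\to\bot$. Add $S_i(x,z)\to C_i(g(x))$ for $i=1,2$, with a new symbol $g$. The root derives $S_1(o,y)\wedge S_2(o,y)\to\bot$. No context has both $S_1(o,x)$ and $S_2(o,x)$, so $A(x)\to\bot$ is missed.
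\end{enumerate}

\end{document}
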